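# A sharp threshold for convergent methods for equilibrium problems under a relaxed Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study equilibrium problems on the unit ball of $\ell^2$ whose bifunction is of Lipschitz type, weakly upper semicontinuous in the first argument, and convex and subdifferentiable in the second. Pseudomonotonicity is replaced by the inequality $f(x,\wp^*)\le\omega(g(x))$, where $\wp^*$ is a solution, $g$ is the gap function and $\omega$ is a given nondecreasing function. A method may be randomized and may read, at each step, the functions $f(x,\cdot)$ for all $x$ in a compact set. We prove that a strongly convergent method exists if and only if $\liminf_{s\downarrow0}\omega(s)/s=0$. Otherwise, every method has a problem on which it almost surely fails to converge to a solution, even weakly. We also give a class of smooth problems with unique solutions on which the extragradient method always converges weakly but no method always converges strongly. Applications concern compact fixed point problems, nonconvex minimization and ill-posed equations.

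**Keywords** Strong convergence · Weak convergence · Equilibrium problem · Minty condition · Fixed point problems

**Mathematics Subject Classification** 47J25 · 65K15 · 65J15 · 47H10

## 1 Introduction

Let $\mathbb K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathbb K$. The *equilibrium problem* [4,9] reads

$$\text{Find }\wp^*\in\mathbb K\text{ such that } f(\wp^*,y)\ge0\quad\forall y\in\mathbb K.\tag{EP}$$

Its solution set is denoted by $\Omega$. Minimization problems, variational inequalities and fixed point problems can all be put in this form.

A basic scheme for (EP) is the extragradient method of Tran et al. [26]:

$$\begin{cases}y_n=\arg\min_{y\in\mathbb K}\{\zeta f(x_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=\arg\min_{y\in\mathbb K}\{\zeta f(y_n,y)+\frac12\|x_n-y\|^2\}.\end{cases}\tag{1}$$

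Under the usual assumptions it converges weakly. Weak convergence of proximal and projection schemes need not be strong [10,15], and the accepted remedy is to modify the scheme. Bauschke and Combettes [3] gave a general modification for Fejér monotone methods. For pseudomonotone problems, Hieu [13] added a Halpern step. Rehman, Gibali, Kumam and Sitthithakerngkiet [21] used a Mann-type step towards the origin and adaptive step sizes to reach the solution of least norm.

The estimates in [21] use pseudomonotonicity through the *Minty inequality*

$$f(x,\wp^*)\le0\quad\forall x\in\mathbb K.\tag{2}$$

Strongly convergent methods are also known when (2) is assumed at just one solution [7,24]. For variational inequalities, the weak Minty condition [6] allows an error in (2) that is quadratic in the residual; see [2] for a constrained version. This leads to the following question.

*How large an error in (2) is compatible with the existence of a strongly convergent method, and can weak convergence always be made strong by changing the method?*

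We bound the error by $\omega(g(x))$, where $g$ is the gap function, and keep the other conditions of [21] on $f$. Put

$$\varrho(\omega)=\liminf_{s\downarrow0}\omega(s)/s .$$

For the unit ball of $\ell^2$ and the methods of Definition 2.3, we prove the following.

1. If $\varrho(\omega)=0$, there is a strongly convergent method. If $\varrho(\omega)>0$, there is not even a weakly convergent one. The best limiting error of deterministic methods lies between $\min\{\varrho(\omega),1\}/32$ and $2\varrho(\omega)$ (Theorem 3.7).
2. There is a class of smooth gradient problems with unique solutions, arbitrarily close to a strictly monotone linear problem, on which (1) converges weakly for small $\zeta$. Every method almost surely fails to converge strongly to the solution of some problem in this class (Theorem 3.4).
3. Two successive limits suffice for strong convergence, without any form of (2) (Theorem 3.8).

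The earlier negative results known to us concern a particular algorithm [1,10,15,22], a restricted family of dynamics [23], or the cost or computability of reaching a prescribed accuracy [14,19]. They leave room for some other method that converges without a known rate. Our results exclude this possibility for the classes above.

The proofs borrow the resisting oracle [18] and the chains of hidden coordinates of [5]. The treatment of randomization is inspired by inductive inference [20]. Algorithm 1 uses shrinking projections [25], and Algorithm 2 adapts the selection in the low basis theorem [16]. Counting successive limits is the viewpoint of [12].

Section 2 collects definitions and known facts. Section 3 contains the main results and Sect. 4 their applications. Section 5 gives two examples.

## 2 Preliminaries

Throughout, $\mathbb E$ is separable and $\mathbb K$ is bounded, with diameter $\Delta>0$. We write $P_C$ for the metric projection onto a closed convex set $C$. The *gap function* is

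$$g(x)=\sup_{y\in\mathbb K}\,(-f(x,y))\ge0,\qquad x\in\mathbb K,$$

so that $\Omega=\{g=0\}$. A mapping is *completely continuous* if it takes weakly convergent sequences to strongly convergent ones. For a smooth function $U$ we put $\|U\|_r=\max_{0\le j\le r}\sup_{x\in\mathbb E}\|D^jU(x)\|$.

The weak topology of $\mathbb K$ is compact and metrizable, so Ky Fan's inequality takes the following form.

**Lemma 2.1** [9] *Let $F:\mathbb K\times\mathbb K\to\mathbb R$ vanish on the diagonal, be weakly sequentially upper semicontinuous in the first argument, and be convex in the second. Then some $y\in\mathbb K$ satisfies $F(y,z)\ge0$ for all $z\in\mathbb K$.*

A *random compact set* is a measurable map into the space of non-empty compact subsets of $\mathbb E$ with the Hausdorff metric.

**Lemma 2.2** *For every random compact set and every $\eta>0$, some fixed compact set contains it with probability at least $1-\eta$.*

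*Proof* The space of non-empty compact sets is Polish, so Borel probability measures on it are tight. The union of a compact family of compact sets is compact. See [17, Sects. 4.F and 17.C]. □

**Definition 2.3** At step $n$, a *deterministic method* chooses a non-empty compact set $C_n\subset\mathbb E$, called the query. It receives the functions $f(x,\cdot)$ for all $x\in C_n$ and outputs a point $x_n\in\mathbb E$. Its choices are arbitrary functions of the answers received so far. A *method* is a family of deterministic methods, indexed by a probability space, such that $C_n$ and $x_n$ are measurable for each problem.

Memory and computation are unrestricted. After repeating iterates, scheme (1) and the algorithms of [13,21] are methods. Exact line searches and exact solution of the problem on finite-dimensional sections of $\mathbb K$ are also allowed.

## 3 Main results

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. We use the following conditions.

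(f1)$_\omega$ There is $\wp^*\in\Omega$ such that $f(x,\wp^*)\le\omega(g(x))$ for all $x\in\mathbb K$.

(f2) There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb K$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

(f3) For each $y\in\mathbb K$, $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $\mathbb K$.

(f4) For each $x\in\mathbb E$, $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

Conditions (f2)–(f4) are those of [21], and pseudomonotonicity gives (f1)$_\omega$ with $\omega=0$. By (f4), $f(x,\cdot)$ is continuous and $g$ is finite. By (f3), $g$ is weakly sequentially lower semicontinuous. Hence

$$y_n\in\mathbb K,\quad y_n\rightharpoonup y,\quad g(y_n)\to0\quad\Longrightarrow\quad y\in\Omega.\tag{3}$$

**Lemma 3.1** *Assume* (f2)–(f4). *For $u\in\mathbb K$ and $\alpha\ge0$ put*
$$F(x,z)=f(x,z)+\alpha\|z-u\|-\alpha\|x-u\|.$$
*There is $y\in\mathbb K$ with $F(y,\cdot)\ge0$ on $\mathbb K$. For every such $y$ and every sequence $y_j\to y$ in $\mathbb K$, we have $\inf_{z\in\mathbb K}F(y_j,z)\to0$.*

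*Proof* Lemma 2.1 gives $y$. The bifunction $F$ also satisfies (f2). Apply this to $y$, $y_j$ and $y_j+\tau(z-y_j)$, where $z\in\mathbb K$ and $0<\tau\le1$. By convexity,

$$0\le F(y,y_j)+\tau F(y_j,z)+c_1\|y-y_j\|^2+c_2\tau^2\Delta^2 .$$

Since $F(y,y_j)\to0$, we get $\liminf_j\inf_zF(y_j,z)\ge-c_2\tau\Delta^2$. Let $\tau\downarrow0$ and note that $F(y_j,y_j)=0$. □

The first algorithm serves to establish existence, and no efficiency is claimed for it. It uses $\omega$ but not $c_1,c_2$.

---

**Algorithm 1** (Relaxed Minty cuts)

**Step 0:** Choose a dense sequence $\{z_n\}_{n\ge1}$ in $\mathbb K$. Put $\mathbb K_0=\mathbb K$ and $n=1$.

**Step 1:** Compute $g(z_n)$ and form
$$\mathbb K_n=\{y\in\mathbb K_{n-1}:f(z_n,y)\le\omega(g(z_n))\}.$$

**Step 2:** Output $x_n=P_{\mathbb K_n}(0)$, increase $n$ by one and return to Step 1.

---

**Theorem 3.2** *Under* (f1)$_\omega$ *and* (f2)–(f4), *Algorithm 1 converges strongly to a point $\bar x$ with $\operatorname{dist}(\bar x,\Omega)\le\Delta\varrho(\omega)$. If $\varrho(\omega)=0$, then $\bar x\in\Omega$. If, in addition, every solution satisfies the inequality in* (f1)$_\omega$, *then $\Omega$ is closed and convex and $\bar x=P_\Omega(0)$.*

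*Proof* The sets $\mathbb K_n$ are closed, convex and decreasing, and they contain $\wp^*$. Thus
$$\|x_{n'}-x_n\|^2\le\|x_{n'}\|^2-\|x_n\|^2\qquad(n'\ge n).$$
Since $\{x_n\}$ is bounded, it converges strongly. Its limit is $\bar x=P_{\mathbb K_\infty}(0)$, where $\mathbb K_\infty=\bigcap_n\mathbb K_n$.

Fix $u\in\mathbb K_\infty$ and $s\in(0,1)$. Let $y_s$ be given by Lemma 3.1 with $\alpha=(1-s)s/\Delta$. Then $g(y_s)\le\alpha\Delta<s$. Take points $z$ of the dense sequence tending to $y_s$. By the same lemma, $g(z)\le s$ eventually, and

$$\alpha\|z-u\|-o(1)\le f(z,u)\le\omega(g(z))\le\omega(s).$$

Therefore $\|y_s-u\|\le\Delta\omega(s)/((1-s)s)$. Let $s\downarrow0$ along a sequence realizing $\varrho(\omega)$. By (3), a weak cluster point of the points $y_s$ is a solution within distance $\Delta\varrho(\omega)$ of $u$.

In particular, $\mathbb K_\infty\subset\Omega$ if $\varrho(\omega)=0$. The last hypothesis gives the reverse inclusion. □

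We turn to gradient problems, for which $f=f_\Phi$ with $f_\Phi(x,y)=\langle\nabla\Phi(x),y-x\rangle$. Here weak convergence needs no Minty inequality, as the following standard descent argument shows.

**Proposition 3.3** *Let $\nabla\Phi$ be $L$-Lipschitz, let $f_\Phi$ satisfy* (f3), *and let $\Omega=\{\wp^*\}$. If $x_0\in\mathbb K$ and $0<\zeta\le1/(3L)$, then* (1) *converges weakly to $\wp^*$.*

*Proof* We have $y_n=P_{\mathbb K}(x_n-\zeta\nabla\Phi(x_n))$ and $x_{n+1}=P_{\mathbb K}(x_n-\zeta\nabla\Phi(y_n))$. Hence $\|x_{n+1}-y_n\|\le\frac13\|x_n-y_n\|$, and so $\|x_n-y_n\|\le\frac32\|x_{n+1}-x_n\|$. The projection inequality gives
$$\zeta\langle\nabla\Phi(y_n),x_{n+1}-x_n\rangle\le-\|x_{n+1}-x_n\|^2.$$
Consequently,
$$\Phi(x_{n+1})-\Phi(x_n)\le\Big(-\frac1\zeta+\frac{3L}2+\frac L2\Big)\|x_{n+1}-x_n\|^2\le-L\|x_{n+1}-x_n\|^2 .$$
As $\Phi$ is bounded below on $\mathbb K$, we obtain $\|x_n-y_n\|\to0$. The projection inequality for $y_n$ gives $g(y_n)\le(\zeta^{-1}+L)\Delta\|x_n-y_n\|$. Now apply (3). □

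From here through Theorem 3.7, $\mathbb E=\ell^2$ and $\mathbb K$ is its closed unit ball. The standard basis is $\{e_\nu\}$, and $x(\nu)=\langle x,e_\nu\rangle$. Fix $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$, an integer $r\ge2$, and numbers $\lambda_\nu\in(0,1]$ with $\inf_\nu\lambda_\nu=0$. We consider two classes of functions $\Phi$. In both we require

$$f_\Phi(x,\wp^*)\le\varepsilon g(x)\qquad\forall x\in\mathbb K,\ \forall\wp^*\in\Omega.\tag{4}$$

**Class $\mathcal A$.** Here $\Phi(x)=\frac12\sum_\nu\lambda_\nu x(\nu)^2+\Psi(x)$, where $\Psi\in C^\infty$, $\|\Psi\|_r\le\delta$ and $\nabla\Psi$ is completely continuous. Moreover, $\Phi$ has exactly one critical point $\wp^*$, and $\Omega=\{\wp^*\}$.

**Class $\mathcal B$.** Here $\Phi\in C^1$ and $\Phi+\frac\delta2\|\cdot\|^2$ is convex. The mapping $\mathcal T=I-\nabla\Phi$ is $(1+\delta)$-Lipschitz and completely continuous, and it maps $\mathbb E$ into a compact subset of $\mathbb K$.

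In both classes $\nabla\Phi$ is Lipschitz, which gives (f2), and (f4) is clear. Also, $\nabla\Phi$ is the sum of a bounded positive linear operator $\Lambda$ and a completely continuous mapping. Since $\langle\Lambda x,x\rangle$ is weakly lower semicontinuous, (f3) holds. By Proposition 3.3, scheme (1) with $0<\zeta\le1/6$ converges weakly for every $\Phi\in\mathcal A$.

**Theorem 3.4** *For every method, even one that also receives $\Phi$ and all its derivatives on each query, there is $\Phi\in\mathcal A$ such that*
$$\Pr\Big(\limsup_{n\to\infty}\|x_n-\wp^*\|<\varepsilon2^{-k-4}\Big)\le\frac1{k+1}\qquad\forall k\ge1.\tag{5}$$
*In particular, almost surely $\{x_n\}$ does not converge strongly to $\wp^*$.*

**Theorem 3.5** *For every method, even one that also receives $\Phi$ on each query, there is $\Phi\in\mathcal B$ such that almost surely $\{x_n\}$ does not converge weakly to a solution.*

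One construction proves both theorems, and we call its two versions Case A and Case B. A chain of coordinates, discovered one at a time, keeps the exact solution hidden. Small terms called decoys displace the solution by a fixed amount. A decoy can later be cancelled through a coordinate that the method has not explored. Roughly, we cancel a decoy if the method follows it and keep it otherwise.

**The construction.** Fix a nondecreasing $C^\infty$ function $\sigma$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put $\kappa(s)=1-\sigma(2s)$. Then $\kappa=1$ on $(-\infty,\frac14]$, $\kappa(1)=0$ and $\kappa\sigma=0$. Fix also a $C^\infty$ function $h:\mathbb R\to[0,4]$ with
$$-1\le h'\le0,\qquad h'=-1\text{ on }[-1,1],\qquad h'=0\text{ outside }[-2,2].$$

Put $a_k=\varepsilon2^{-k-3}$. A *level* is a pair $(k,i)$ with $1\le i\le k$. The *lengths* $b_1,b_2,\dots$ below are drawn from the list $a_1,a_2,\dots$ without repetition. Therefore

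$$\sum_mb_m^2+\sum_kk(2a_k)^2\le\Big(\frac\varepsilon8\Big)^2\Big(\frac13+\frac{16}9\Big)<\Big(\frac\varepsilon4\Big)^2.\tag{6}$$

All our functions have the form
$$\Phi(x)=\sum_\nu w_\nu(x(\nu))+\Psi(x).$$
In Case A, $w_\nu(t)=\lambda_\nu t^2/2$. In Case B, each level $(k,i)$ is assigned its own even index $\nu$, for which $w_\nu(t)=\frac12\operatorname{dist}(t,[-a_k,a_k])^2$. For the other indices in Case B, initially $w_\nu(t)=t^2/2$.

At each stage we have a *chain* of distinct basis vectors $u_1,\dots,u_m$ with lengths $b_1,\dots,b_m$. Write
$$t_j=\langle x,u_j\rangle,\qquad\Gamma_m(x)=\prod_{j=1}^m\sigma(t_j/b_j),\qquad\Gamma_0=1.$$
We also have a compact *protected set* $Q$, on a neighbourhood of which $\Gamma_m$ vanishes. Initially $m=0$, $Q=\emptyset$ and $\Psi=0$.

The function $\Psi$ is a sum of terms

$$U(x)=\gamma\,\Gamma_m(x)\big[\theta(x)h(\langle x,d\rangle)-4\big].\tag{7}$$

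Here $\gamma>0$, the direction $d$ is a basis vector or its negative, and $m$ is the size of the chain when the term is created. At creation $\theta\equiv1$. Each term is a *link* or a *decoy*. A decoy comes with a reserved length $b$. It may be *cancelled* once, by replacing $\theta$ with $\kappa(\langle x,u\rangle/b)$ for a new chain vector $u$.

We require the $j$th term created to satisfy

$$\|U\|_{r+j}\le\delta2^{-j},\tag{8}$$

and, if it is a decoy, to satisfy this after cancellation too. The norms of $U/\gamma$ depend on the lengths involved but not on the choice of the distinct basis vectors. Thus (8) holds for all $\gamma$ below a positive bound that is known before $d$ and $u$ are chosen. Such $\gamma$ are called *admissible*.

An index is *fresh* if it has not been used and, in Case B, is odd. Recall that $\sup_{x\in C}|x(\nu)|\to0$ for every non-empty compact set $C$. This fact, together with $\inf\lambda_\nu=0$, makes the following three operations possible.

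*Extend*, given a length $b$ not yet used in the chain and a compact set $C$.

- In Case A, choose a fresh $\nu$ such that $|x(\nu)|<b/4$ on $Q\cup C$ and $\gamma=\lambda_\nu b$ is admissible.
- In Case B, choose an admissible $\gamma<b/2$ and then a fresh $\nu$ with $|x(\nu)|<\gamma/2$ on $Q\cup C$. Redefine $w_\nu$, keeping $w_\nu(0)=0$. Its new derivative is continuous, equals $t$ for $t\le\gamma/2$, is affine on $[\gamma/2,b]$ with $w_\nu'(b)=\gamma$, and has slope $1$ beyond $b$.

In both cases $w_\nu'$ is strictly increasing, $w_\nu'(0)=0$ and $w_\nu'(b)=\gamma$. Add the link (7) with $d=e_\nu$. Then append $e_\nu$ to the chain with length $b$, and replace $Q$ by $Q\cup C$.

*Plant*, at a level $(k,i)$ with no uncancelled decoy. Reserve a new length and add a decoy (7) with admissible $\gamma$, chosen as follows.

- In Case A, take $d=e_\nu$ with $\nu$ fresh and $\gamma=\lambda_\nu a_k$.
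- In Case B, take $\gamma\le a_k$ and $d=\pm e_\nu$, where $\nu$ is the index of the level. The signs of successive decoys of this level alternate.

*Switch*, at a level with an uncancelled decoy. Extend with the length reserved for that decoy and $C=\emptyset$. Cancel the decoy with the new chain vector. Then plant at the same level.

After each operation the current $\Gamma_m$ still vanishes near the current $Q$. Each term and each $w_\nu$ is altered at most once. Hence infinitely many operations also define a function $\Phi$, obtained by taking every summand in its final form.

**Lemma 3.6** *Let $\Phi$ result from finitely or infinitely many operations.*

(i) *$\Phi\in\mathcal A$ in Case A, and $\Phi\in\mathcal B$ in Case B.*

(ii) *If a decoy of level $(k,i)$ with direction $d$ is uncancelled, then $\langle\wp^*,d\rangle\ge a_k$ for all $\wp^*\in\Omega$.*

(iii) *Let $\Phi'$ and $Q'$ be the function and the protected set at an earlier stage. Then $\Phi$ and $\Phi'$ have the same values and gradients on $Q'$. In Case A, all their derivatives agree there.*

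*Proof* By (8), the series for $\Psi$ converges uniformly with all derivatives, and $\|\Psi\|_r\le\delta$. Each term depends on finitely many coordinates and has a bounded gradient. So $\nabla\Psi$ is completely continuous and has relatively compact range.

Each operation changes summands by functions that vanish near the set protected before the operation. Since the protected sets increase, termwise differentiation proves (iii).

In Case B, all $w_\nu$ are convex, so $\Phi+\frac\delta2\|\cdot\|^2$ is convex. The function $t-w_\nu'(t)$ is $1$-Lipschitz. Its modulus is at most $b_m$ for the $m$th chain index, at most $a_k$ for the index of a level $(k,i)$, and zero otherwise. By (6), the mapping $\mathcal T+\nabla\Psi$ is therefore nonexpansive and completely continuous, with range in a compact subset of the ball of radius $\varepsilon/4$. This gives the required properties of $\mathcal T$.

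It remains to locate the solutions and to prove (4). If $u_m=e_\nu$, then

$$\partial_\nu\Phi(x)=w_\nu'(t_m)+w_\nu'(b_m)\Gamma_{m-1}(x)h'(t_m)-R_m(x),\tag{9}$$

where $-R_m$ collects the contributions of the factors $\sigma(t_m/b_m)$ and $\kappa(t_m/b_m)$. The bracket in (7) is nonpositive, $\sigma'\ge0$, $\kappa'\le0$ and $h\ge0$. Hence $R_m\ge0$. Also, $R_m=0$ unless $0<t_m<b_m$. Thus (9) is negative for $t_m<0$ and positive for $t_m>b_m$.

Call a decoy (7) *active at $x$* if $\Gamma_m(x)\theta(x)>0$. A decoy cancelled by $u_j$ has the factor $\kappa(t_j/b_j)$, while every later decoy of its level has the factor $\sigma(t_j/b_j)$. So at most one decoy of each level is active at $x$.

For fixed $x$, define numbers $\beta_\nu$ as follows:

- $\beta_\nu=b_m$ if $e_\nu=u_m$;
- in Case A, $\beta_\nu=a_k$ if $e_\nu$ is the direction of an active decoy of level $(k,i)$;
- in Case B, $\beta_\nu=2a_k$ if $\nu$ is the index of the level $(k,i)$;
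- $\beta_\nu=0$ otherwise.

Off the chain, $\partial_\nu\Phi(x)$ differs from $w_\nu'(x(\nu))$ only through an active decoy, and then by at most its coefficient $\gamma$. Together with the signs of (9), this shows that
$$|x(\nu)|>\beta_\nu\quad\Longrightarrow\quad x(\nu)\,\partial_\nu\Phi(x)>0 .$$
By (6), $\sum\beta_\nu^2\le(\varepsilon/4)^2$. It follows that all critical points have norm at most $\varepsilon/4$. By the Cauchy–Schwarz inequality, it also follows that
$$\langle\nabla\Phi(x),x\rangle\ge-\tfrac\varepsilon4\|\nabla\Phi(x)\|.$$
Consequently, for $x\in\mathbb K$,
$$g(x)=\|\nabla\Phi(x)\|+\langle\nabla\Phi(x),x\rangle\ge\tfrac34\|\nabla\Phi(x)\|.$$
So $\Omega$ is exactly the set of critical points. For $\wp^*\in\Omega$ we get $f_\Phi(x,\wp^*)\le\frac\varepsilon2\|\nabla\Phi(x)\|\le\varepsilon g(x)$, which is (4).

If $\Gamma_{m-1}(x)=1$, then (9) has the sign of $t_m-b_m$. By induction, all partial derivatives along the chain vanish if and only if $t_m=b_m$ for every $m$. At such a point, cancelled decoys are inactive and uncancelled ones have $\Gamma_m\theta=1$. Since $w_\nu$ is even off the chain, the equation for $s=\langle x,d\rangle$ along an uncancelled decoy is
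$$w_\nu'(s)+\gamma h'(s)=0 .$$
In Case B the left side is negative for $s\le a_k$, so $s>a_k$. In Case A the equation reads $s=-a_kh'(s)$, and its only root is $s=a_k$. This proves (ii). In Case A, all remaining equations are $\lambda_\nu x(\nu)=0$. Hence there is exactly one critical point, which lies in $\ell^2$ by (6). This completes (i). □

*Proof of Theorems 3.4 and 3.5* Fix a method. By Lemma 3.6(i), it can be run on every function that occurs in the construction. For $n=1,2,\dots$ we perform a round of three parts.

*First part.* Plant at the levels $(n,1),\dots,(n,n)$.

*Second part.* Do the following for $j=1,\dots,n$. By Lemma 2.2, choose a compact set $C$ that contains the $j$th query on the current function with probability at least $1-n^{-2}$. Extend with this $C$ and a new length.

After the $j$th extension, the first $j$ queries on the current function lie in $Q$ with probability at least $1-jn^{-2}$. Indeed, suppose that the first $j-1$ queries lay in the previous protected set. Then their answers are unchanged by the extension, and so are the first $j$ queries. The claim follows by induction.

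Let $\Phi_n$ be the function at the end of this part, and let $\hat x_n$ be the $n$th output of the method on $\Phi_n$.

*Third part.* Let $d^n_{k,i}$ be the direction of the uncancelled decoy of level $(k,i)$ in $\Phi_n$. For $k\le n$ and $x\in\mathbb E$, let $Y_{n,k}(x)$ be the least $i\le k$ with
$$\langle x,d^n_{k,i}\rangle\le a_k/2,$$
and put $Y_{n,k}(x)=k+1$ if there is none. For each $k\le n$, choose $i(n,k)\in\{1,\dots,k+1\}$ such that
$$\Pr\big(Y_{n,k}(\hat x_n)=i(n,k)\big)\le\frac1{k+1}.$$
If $i(n,k)\le k$, switch at the level $(k,i(n,k))$.

Let $\Phi$ be the result of all rounds, and let $x_n$ be the outputs on $\Phi$. By Lemma 3.6(iii) and the second part, $x_n=\hat x_n$ with probability at least $1-1/n$. Hence

$$\Pr\big(Y_{n,k}(x_n)=i(n,k)\big)\le\frac1{k+1}+\frac1n\qquad(k\le n).\tag{10}$$

Fix $k$ and put $i^*=\liminf_ni(n,k)$. Let $n_1<n_2<\cdots$ be all the rounds with $i(n,k)=i^*$, and let $H_j$ be the event $\{Y_{n_j,k}(x_{n_j})=i^*\}$. The levels $(k,i)$ with $i<i^*$ are switched only finitely often. Their directions are therefore eventually constant, and Lemma 3.6(ii) gives

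$$\langle\wp^*,d^n_{k,i}\rangle\ge a_k\qquad(\wp^*\in\Omega,\ i<i^*,\ n\text{ large}).\tag{11}$$

If $i^*\le k$, the vectors $d_j=d^{n_j}_{k,i^*}$ are the directions of successive decoys of the level $(k,i^*)$.

*Case A.* Suppose that $\limsup_n\|x_n-\wp^*\|<a_k/2$. By (11), $Y_{n,k}(x_n)\ge i^*$ for large $n$. If $i^*\le k$, the $d_j$ are distinct basis vectors, so $\langle\wp^*,d_j\rangle\to0$ and $\langle x_{n_j},d_j\rangle\le a_k/2$ for large $j$. Thus, whether or not $i^*\le k$, the event $H_j$ occurs for all large $j$. By Fatou's lemma and (10), this has probability at most $1/(k+1)$. This proves (5).

*Case B.* Suppose that $x_n\rightharpoonup\wp^*\in\Omega$. Again (11) gives $Y_{n,k}(x_n)\ge i^*$ for large $n$. If $i^*\le k$, then $d_{j+1}=-d_j$, so
$$\langle x_{n_j},d_j\rangle+\langle x_{n_{j+1}},d_{j+1}\rangle\to0 .$$
For large $j$, one of these two numbers is at most $a_k/2$. Thus, whether or not $i^*\le k$, the event $H_j\cup H_{j+1}$ occurs for all large $j$. This has probability at most $2/(k+1)$. Since $k$ is arbitrary, Theorem 3.5 follows. □

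We can now state the threshold.

**Theorem 3.7** *Let $\mathcal C(\omega)$ be the class of problems on the unit ball of $\ell^2$ that satisfy* (f1)$_\omega$ *and* (f2)–(f4). *The following are equivalent.*

(a) *$\varrho(\omega)=0$.*

(b) *Some deterministic method converges strongly to a solution of every problem in $\mathcal C(\omega)$.*

(c) *Some method converges weakly to a solution with positive probability on every problem in $\mathcal C(\omega)$.*

(d) *Some method converges strongly to the solution with positive probability on every problem in $\mathcal C(\omega)$ that has a unique solution.*

*Moreover, with the infimum taken over deterministic methods,*
$$\frac{\min\{\varrho(\omega),1\}}{32}\le\inf\ \sup_{f\in\mathcal C(\omega)}\ \limsup_{n\to\infty}\operatorname{dist}(x_n,\Omega)\le2\varrho(\omega).$$

*Proof* Theorem 3.2 gives the upper bound and (a)⇒(b). Clearly (b) implies (c) and (d).

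Suppose that $\varrho(\omega)>0$, and let $0<\varepsilon<\min\{\varrho(\omega),1\}$. Choose $c>0$ such that $\omega(s)\ge\varepsilon s$ on $[0,4c]$. For $\Phi\in\mathcal A\cup\mathcal B$ we have $\|\nabla\Phi\|\le2$ and $g\le4$ on $\mathbb K$. By (4), $cf_\Phi\in\mathcal C(\omega)$. Multiplication by the fixed number $c$ changes neither the solutions nor the information in an answer. So Theorem 3.5 excludes (c), and Theorem 3.4 excludes (d).

For a deterministic method, (5) with $k=1$ gives $\limsup_n\|x_n-\wp^*\|\ge\varepsilon/32$. Letting $\varepsilon$ increase to $\min\{\varrho(\omega),1\}$ proves the lower bound. □

One further limit removes the obstruction. We return to the general bounded set $\mathbb K$ of Sect. 2.

---

**Algorithm 2** (A scheme with two indices $m,n$)

**Step 0:** Choose a dense sequence $\{z_j\}$ in $\mathbb K$. List the closed balls with centres $z_j$ and positive rational radii as $B_1,B_2,\dots$.

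**Step 1:** Call a finite set $J$ of indices *$(m,n)$-feasible* if some $z_j$ with $j\le n$ satisfies $g(z_j)<1/m$ and $\operatorname{dist}(z_j,B_i)<1/m$ for all $i\in J$.

**Step 2:** Start with $J=\emptyset$. For $i=1,\dots,m$, add $i$ to $J$ if the enlarged set is $(m,n)$-feasible.

**Step 3:** Output the centre $x_{m,n}$ of the first selected ball of least radius, or $z_1$ if $J=\emptyset$.

---

**Theorem 3.8** *Under* (f2)–(f4), *the limit $\lim_m\lim_nx_{m,n}$ exists in norm and belongs to $\Omega$.*

*Proof* For fixed $m$, only finitely many sets can be tested, and feasibility persists as $n$ grows. So the selection is eventually constant in $n$. Let $\bar x_m$ be its output.

If $\Omega$ meets $\bigcap_{i\in J}B_i$, then Lemma 3.1 with $\alpha=0$ shows that, for every $m$, the set $J$ is $(m,n)$-feasible for large $n$. Otherwise this happens for only finitely many $m$, by (3) and weak compactness. Thus, on each finite initial list of balls, the limiting selection agrees for large $m$ with the following exact rule: select $B_i$ if it has a common point with $\Omega$ and all previously selected balls.

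The set $\Omega$ is non-empty and weakly compact. So the balls selected by the exact rule share a point $\wp^*\in\Omega$, and every listed ball containing $\wp^*$ is selected. Given $\eta>0$, take such a ball of radius less than $\eta$. For large $m$ it is selected by the algorithm, and the ball centred at $\bar x_m$ then also has radius less than $\eta$. Both balls lie within $1/m$ of one point. Hence $\|\bar x_m-\wp^*\|\le3\eta+2/m$. □

## 4 Applications

In this section and the next, $\mathbb E=\ell^2$ and $\mathbb K$ is its closed unit ball. Methods evaluate the given mapping on compact sets, as in Definition 2.3.

We begin with the fixed point problem for $\mathcal T:\mathbb E\to\mathbb K$. For $f(x,y)=\langle x-\mathcal Tx,y-x\rangle$, a point $x$ solves (EP) exactly when $x=P_{\mathbb K}(\mathcal Tx)=\mathcal Tx$. Theorem 3.5 therefore gives the following.

**Corollary 4.1** *Let $\delta>0$. For every method there is a $(1+\delta)$-Lipschitz, completely continuous mapping $\mathcal T:\mathbb E\to\mathbb K$ with relatively compact range such that almost surely the outputs do not converge weakly to a fixed point.*

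Fixed points exist here by Schauder's theorem. For $\delta=0$, Halpern's iteration converges strongly [27], so the restriction on the Lipschitz constant is sharp.

**Corollary 4.2** *Let $\delta>0$. For every method using values and gradients there is a coercive function $\Phi$ with Lipschitz gradient, satisfying the Palais–Smale condition and with $\Phi+\frac\delta2\|\cdot\|^2$ convex, such that almost surely the outputs do not converge weakly to a critical point.*

*Proof* Take $\Phi$ from Theorem 3.5. It is coercive because $\nabla\Phi=I-\mathcal T$ with $\mathcal T$ bounded. If $\nabla\Phi(y_n)\to0$, then $y_n=\mathcal Ty_n+o(1)$ has a convergent subsequence. □

It is known that gradient descent can fail to converge in the absence of a condition such as the Łojasiewicz inequality [1]. Corollary 4.2 shows that in $\ell^2$ no other first-order method repairs this.

**Corollary 4.3** *For every method that evaluates a mapping and all its derivatives, there is a Lipschitz, completely continuous $C^\infty$ mapping $\mathcal G:\mathbb E\to\mathbb E$ with exactly one zero $\wp^*$, which lies in $\mathbb K$, such that almost surely the outputs do not converge strongly to $\wp^*$.*

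*Proof* Apply Theorem 3.4 with $\lambda_\nu=1/\nu$ and put $\mathcal G=\nabla\Phi$. □

**Remark 4.4** For such $\mathcal G$, the global minimizers $x_\alpha$ of $\|\mathcal G(x)\|^2+\alpha\|x\|^2$ satisfy $\|x_\alpha\|\le\|\wp^*\|$ and $\mathcal G(x_\alpha)\to0$ as $\alpha\downarrow0$. They therefore converge strongly to $\wp^*$, as in the theory of Tikhonov regularization [8]. Convergence theorems for iterative regularization assume more, for example the tangential cone condition [11]. By Corollary 4.3, some assumption beyond smoothness, complete continuity and uniqueness is unavoidable, even with exact data.

## 5 Illustrations

Weak and strong convergence coincide in finite dimensions, so our examples are analytical.

**Example 5.1** Let $0<\mu<1$ and $f(x,y)=\langle\mathcal Gx,y-x\rangle$, where
$$\mathcal Gx=\big(-\mu x(1)-x(2),\ x(1)-\mu x(2),\ x(3),\ x(4),\dots\big).$$
Since $\mathcal G-I$ has finite rank, (f2)–(f4) hold. From $\|\mathcal Gx\|\ge\|x\|$ and $\langle\mathcal Gx,x\rangle\ge-\mu\|x\|^2$ we get $g(x)\ge(1-\mu)\|x\|$ on $\mathbb K$. Thus $\Omega=\{0\}$. Inequality (2) fails because $f(e_1,0)=\mu$. However, (f1)$_\omega$ holds with $\omega(s)=\mu(1-\mu)^{-2}s^2$, so Algorithm 1 converges strongly to the solution for every such $\mu$.

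**Example 5.2** Fix either algorithm of [21], with any starting point and control parameters. Take $\varepsilon=1$ and $\lambda_\nu=1/\nu$. Theorem 3.4 gives a perturbation of $\frac12\sum_\nu x(\nu)^2/\nu$, as small as we wish in $\|\cdot\|_r$, whose equilibrium problem has a unique solution $\wp^*$. Scheme (1) with $\zeta=1/6$ converges weakly to $\wp^*$, while the chosen algorithm satisfies $\limsup_n\|x_n-\wp^*\|\ge1/32$.

## 6 Conclusion

For equilibrium problems on the unit ball of $\ell^2$ satisfying (f2)–(f4), we determined which errors $\omega(g(x))$ in the Minty inequality allow a convergent method. They are exactly those with $\liminf_{s\downarrow0}\omega(s)/s=0$. Beyond this threshold there are classes of problems on which the extragradient method converges weakly, yet no method in the sense of Definition 2.3 always converges strongly. For these classes, weak convergence cannot be improved by a better design of the algorithm.
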